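# Majorization for Changes in Determinantal Samples, Invariant Couplings, and Spanning Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a countable set. Every Hermitian operator $0\le Q\le I$ on $\ell^2(E)$, in particular every orthogonal projector, defines a random subset of $E$, its determinantal sample. We prove that the samples $B,B'$ of two such operators $Q,Q'$ can be coupled so that
$$\mathbb P(e\in B\setminus B')\le \big((Q-Q')_+\big)_{ee}\qquad\text{for all } e\in E.$$
The coupling can be chosen invariant under any group of coordinate symmetries commuting with both operators. For finite $E$ and subspaces $\mathcal X,\mathcal Y$ of equal dimension, the vector of these probabilities is weakly majorized by $\sin\Theta(\mathcal X,\mathcal Y)$, which is sharp for all angles.

The group need not be amenable, sofic, or unimodular. Thus the invariant monotone coupling theorem of Lyons and Thom holds for every countable group, and so does the trace norm bound that they proposed for the $\bar d$-distance. On every infinite connected locally finite graph, the wired uniform spanning forest can be placed inside the free one invariantly under all automorphisms. The proof also represents every such determinantal sample as a factor of independent labels.

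**AMS subject classifications.** 15A42, 60G55, 37A50, 05C05, 05C50

## 1. Introduction

A $k$-dimensional subspace $\mathcal X\subset\mathbb C^E$ selects $k$ coordinates at random in a natural way. Write an orthonormal basis of $\mathcal X$ as the columns of a matrix, and pick a set $B_{\mathcal X}$ of $k$ rows with probability equal to the squared modulus of the corresponding minor. This is volume sampling in numerical linear algebra. For the cut space of a finite connected graph it produces a uniform spanning tree. We ask how much of the sample has to change when $\mathcal X$ is replaced with another subspace $\mathcal Y$.

For lines spanned by unit vectors $x$ and $y$, the sample is a single point, with law $|x_e|^2$ or $|y_e|^2$. Every orthogonal projector $P$ satisfies
$$\big|\,\|Px\|^2-\|Py\|^2\big|\le\sin\theta(x,y).\tag{1.1}$$
Taking coordinate projectors shows that the two points can be made to differ with probability at most $\sin\theta(x,y)$.

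Knyazev and Argentati [8] extend (1.1) to subspaces with $\dim\mathcal X=\dim\mathcal Y$:
$$|\cos^2\Theta(\mathcal X,\mathcal Z)-\cos^2\Theta(\mathcal Y,\mathcal Z)|\prec_w\sin\Theta(\mathcal X,\mathcal Y).\tag{1.2}$$
Here $\Theta$ is the vector of principal angles. The relation $a\prec_w b$ means that, for each $l$, the sum of the $l$ largest entries of $a$ is at most that of $b$, after padding with zeros. They interpret the squared cosines as Ritz values of the projector $P_{\mathcal Z}$.

These Ritz values also have a probabilistic meaning. If $\mathcal Z$ is spanned by a set $Z$ of coordinates, then $|B_{\mathcal X}\cap Z|$ is distributed as a sum of independent Bernoulli variables with parameters $\cos^2\Theta(\mathcal X,\mathcal Z)$; see [6]. So (1.2) couples the two counts in $Z$ with mean absolute difference at most $\sum_i\sin\theta_i$. That coupling depends on $Z$ and does not match the points themselves. We show that the samples can be coupled so that
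$$\big[\mathbb P(e\in B_{\mathcal X}\setminus B_{\mathcal Y})\big]_{e\in E}\prec_w\sin\Theta(\mathcal X,\mathcal Y),\tag{1.3}$$
which serves all sets $Z$ at once.

In infinite dimensions the sum of the sines is typically infinite. One then wants a bound at each coordinate, and a coupling that respects the symmetries of the problem. Our main result, Theorem 4.2, provides both. For a countable set $E$ and any operators $0\le Q,Q'\le I$ on $\ell^2(E)$, it gives a coupling with
$$\mathbb P(e\in B\setminus B')\le\big((Q-Q')_+\big)_{ee},\qquad \mathbb P(e\in B'\setminus B)\le\big((Q'-Q)_+\big)_{ee},\tag{1.4}$$
invariant under all coordinate symmetries commuting with $Q$ and $Q'$. For projectors, the two bounds add up to the diagonal of the sine operator $|P_{\mathcal X}-P_{\mathcal Y}|$.

If $Q\le Q'$, then (1.4) says that $B\subset B'$. Without invariance, such monotone couplings are due to Lyons [10] for commuting operators and to Borcea, Brändén, and Liggett [4] in general. Invariance is not automatic: Mester [13] constructs invariant processes that have a monotone coupling but no invariant one.

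Benjamini, Lyons, Peres, and Schramm [2] ask for an invariant monotone coupling of the wired and free spanning forests of a Cayley graph. Bowen [5] obtains it for residually amenable groups. The closest earlier work is that of Lyons and Thom [12], who construct invariant monotone couplings of determinantal measures in the sofic setting. They deduce a Hölder bound with exponent $1/3$ for the $\bar d$-distance in terms of the trace norm. They also propose the Lipschitz bound with constant one, known for $\mathbb Z^d$ from Lyons and Steif [11]. Transport bounds of another form, without invariance, are given in [3].

The constructions in [5, 12] approximate the group by simpler objects. We instead increase the operator along small finite blocks, and add points to the sample by a birth process. The main difficulty is to show that this process is not influenced from infinity. The influence of one block on another is bounded by squared entries of a resolvent. These are summable for each configuration, but we have no summable bound valid for all configurations together. We get around this by following chains of influence backward in time, using the fact that the law of the process is known at every moment.

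Conditional kernels and Glauber dynamics for determinantal measures are studied in [15, 16]. The idea of obtaining a factor of independent labels by solving an infinite stochastic system is used for the Ising model in [14].

Section 2 collects the preliminaries, and Section 3 constructs the birth process. Section 4 proves (1.4), (1.3), and a bound on the distribution of the number of exchanged points. Section 5 derives the representation by independent labels, asked for in [12], and treats spanning forests.

## 2. Definitions and Preliminaries

### 2.1. Determinantal Measures and Couplings

Let $E$ be finite or countably infinite, and let $\delta_e$ be the coordinate vectors of the complex space $\ell^2(E)$. For $F\subset E$, the coordinate projector is $P_F$, and $Q_{FF}$ is the principal submatrix of $Q$. A *kernel* is a Hermitian operator with $0\le Q\le I$. It is *$\kappa$-regular*, where $\kappa>0$, if $\kappa I\le Q\le(1-\kappa)I$.

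Each kernel determines a unique law $\mu_Q$ of a random set $B\subset E$ such that $\mathbb P(F\subset B)=\det Q_{FF}$ for all finite $F$. We use the following standard facts [10].

- The set $B\cap F$ has kernel $Q_{FF}$, and $E\setminus B$ has kernel $I-Q$.
- Adding each missing point independently with probability $s$ gives the kernel $Q+s(I-Q)$.
- Entrywise convergence of kernels implies weak convergence of their measures.
- If $E$ is finite, then
$$\mu_Q(\{\eta\})=(-1)^{|E\setminus\eta|}\det(Q-P_{E\setminus\eta}).\tag{2.1}$$

A family of sets is *increasing* if it is closed under taking supersets. A coupling $(B,B')$ is *monotone* if $B\subset B'$ almost surely. By Strassen's theorem [17], laws $\mu,\nu$ on the subsets of a finite set have a monotone coupling if and only if $\mu(\mathcal U)\le\nu(\mathcal U)$ for all increasing $\mathcal U$.

**Theorem 2.1** ([10, 4]). *If $K\le K'$ are kernels on a finite set, then $\mu_K(\mathcal U)\le\mu_{K'}(\mathcal U)$ for every increasing family $\mathcal U$.*

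A *coordinate symmetry* is a unitary operator of the form $g\delta_e=\chi_e\delta_{ge}$, where $e\mapsto ge$ is a permutation and $|\chi_e|=1$. Throughout, $\Gamma$ is an arbitrary group of coordinate symmetries, and $\mathcal M$ is the algebra of bounded operators commuting with $\Gamma$. If $Q\in\mathcal M$, then $\mu_Q$ is $\Gamma$-invariant. A coupling is *invariant* if $(gB,gB')$ has the same law as $(B,B')$ for each $g\in\Gamma$.

Two operations on couplings are needed. First, every sequence of couplings has a weakly convergent subsequence, since $2^E\times2^E$ is compact. Invariance, monotonicity, and bounds on $\mathbb P(e\in B\setminus B')$ pass to the limit. Second, couplings of consecutive members of a finite list of measures can be *glued* into a Markov chain. The chain is invariant if the given couplings are, by the almost sure uniqueness of conditional distributions.

### 2.2. Conditional Kernels

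Let $Q$ be $\kappa$-regular and let $\eta\subset E$. The Hermitian operator
$$M=Q-P_{E\setminus\eta}=(P_\eta-\tfrac12I)+(Q-\tfrac12I)$$
satisfies $\|Mx\|\ge\kappa\|x\|$, and so does each of its principal submatrices. We may therefore define, for finite nonempty $F$,
$$G(Q,\eta)=M^{-1},\qquad K_F(Q,\eta)=Q_{FF}-Q_{FF^c}(M_{F^cF^c})^{-1}Q_{F^cF}.$$
We have $\|G(Q,\eta)\|\le1/\kappa$, and block inversion gives
$$G(Q,\eta)_{FF}=\big(K_F(Q,\eta)-P_{F\setminus\eta}\big)^{-1}.\tag{2.2}$$

**Lemma 2.2.** *The matrix $K_F(Q,\eta)$ is $\kappa$-regular. Under $\mu_Q$, it is the kernel of the conditional law of $B\cap F$ given $B\setminus F=\eta\setminus F$.*

*Proof.* Let $E$ be finite, and eliminate the points $e\notin F$ one at a time. If $e\in\eta$, the new kernel is the Schur complement of $Q_{ee}$ in $Q$. It lies between $\kappa I$ and a principal submatrix of $Q$, so it is $\kappa$-regular. If $e\notin\eta$, the same argument applies to $I-Q$. The conditional law follows from (2.1) and the identity $\det M=\det M_{F^cF^c}\det(K_F-P_{F\setminus\eta})$.

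For infinite $E$, take finite sets $E_n\uparrow E$ containing $F$. The submatrices of $M$ on $E_n\setminus F$, extended by the identity, converge strongly to $M_{F^cF^c}$. Their inverses are uniformly bounded, so they converge strongly too. Thus the finite conditional kernels converge for every $\eta$, and martingale convergence completes the proof. ∎

If $V=P_FVP_F$ and $Q+V$ is also regular, the definition shows that
$$K_F(Q+V,\eta)=K_F(Q,\eta)+V,\tag{2.3}$$
while the law of $B\setminus F$ is unchanged. A perturbation supported on $F$ can thus be realized by changing the sample on $F$ only.

The next estimate involves the resolvent of just one of the two configurations being compared. This is essential in Section 3.3.

**Lemma 2.3.** *Let $Q,Q'$ be $\kappa$-regular. Suppose that $\eta\triangle\eta'\subset D$ and $Q'-Q=P_D(Q'-Q)P_D$, and put $\sigma=\|P_DG(Q,\eta)P_F\|^2$. If $\eta\cap F=\eta'\cap F$, then*
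$$\|K_F(Q,\eta)-K_F(Q',\eta')\|\le6\sigma/\kappa.$$
*Otherwise $\sigma\ge1$.*

*Proof.* Let $G,G'$ be the two resolvents and put $\Delta=M'-M$. Then $\Delta=P_D\Delta P_D$, $\|\Delta\|\le2$, and
$$G'-G=-G(\Delta-\Delta G'\Delta)G.$$
Hence $\|G'_{FF}-G_{FF}\|\le(2+4/\kappa)\sigma\le6\sigma/\kappa$. By (2.2), the inverses of $G_{FF}$ and $G'_{FF}$ have norm at most one. If the configurations agree on $F$, the difference of the conditional kernels equals the difference of these inverses, which proves the first claim. Otherwise there is a point $e\in D\cap F$, and $\sigma\ge\|G_{FF}\delta_e\|^2\ge1$. ∎

### 2.3. Approximation by Sparse Operators

Let $\mathcal A$ consist of the operators in $\mathcal M$ that have a bounded number of nonzero entries in each row and column. It is a unital $*$-algebra.

**Lemma 2.4.** *Every Hermitian contraction in $\mathcal M$ is the strong limit of a sequence of Hermitian contractions in $\mathcal A$. Every $2$-by-$2$ block contraction with blocks in $\mathcal M$ is the strong limit of a sequence of contractions with blocks in $\mathcal A$.*

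*Proof.* For $T\in\mathcal M$, let $T_\varepsilon$ retain the entries of $T$ whose modulus exceeds $\varepsilon$. Each row and column retains at most $\|T\|^2/\varepsilon^2$ entries, so $T_\varepsilon$ is bounded. The moduli of the entries of $T$ are $\Gamma$-invariant, so $T_\varepsilon\in\mathcal A$. As $\varepsilon\to0$, we have $T_\varepsilon\delta_e\to T\delta_e$ and $T_\varepsilon^*\delta_e\to T^*\delta_e$.

If $S$ commutes with $\mathcal A$, passing to the limit in $(ST_\varepsilon\delta_e,\delta_f)=(S\delta_e,T_\varepsilon^*\delta_f)$ gives $ST=TS$. By the double commutant theorem, $\mathcal A$ is strongly dense in $\mathcal M$. Kaplansky's theorem [7] states that strong density of a $*$-algebra passes to its unit ball and to the Hermitian part of that ball. Apply it to $\mathcal A$ and to the $2$-by-$2$ matrices over $\mathcal A$. Sequences suffice because $\ell^2(E)$ is separable. ∎

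## 3. Increasing a Kernel Block by Block

A *block system* for a kernel $Q\in\mathcal M$ consists of nonempty finite sets $F_j$ and Hermitian operators $V_j=P_{F_j}V_jP_{F_j}$, indexed by $j\in E$, such that for some $m$ and $\kappa>0$:

1. each $F_j$ has at most $m$ points, and each point lies in $F_j$ for at most $m$ indices $j$;
2. $V_j\ge\kappa P_{F_j}$, and both $Q$ and $Q+\sum_jV_j$ are $\kappa$-regular;
3. $gV_jg^*=V_{gj}$, and hence $gF_j=F_{gj}$, for all $g\in\Gamma$.

By *labels* we mean a family $\omega=(\omega_e)_{e\in E}$ of independent uniform variables on $[0,1]$. The group acts on them by permuting the indices. This section proves the following statement.

**Theorem 3.1.** *For every block system there is a measurable map $\Phi$ with the following property. If $B$ has law $\mu_Q$ and the labels $\omega$ are independent of $B$, then $\Phi(B,\omega)$ contains $B$ and has law $\mu_{Q+\sum_jV_j}$. Moreover, $\Phi(gB,g\omega)=g\Phi(B,\omega)$ almost surely for each $g\in\Gamma$.*

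### 3.1. One Block

Let $1\le|F|\le m$. Consider the compact convex set of pairs of matrices $(K,V)$ on $F$ with $K$ $\kappa$-regular and $\kappa I\le V\le I$. By (2.1), each atom of $\mu_K$ is a polynomial in the entries of $K$ and is at least $\kappa^m$. Put $\dot\mu_{K,V}=\frac{d}{ds}\mu_{K+sV}\big|_{s=0}$. Fix $\lambda=\lambda(m,\kappa)$ so large that $|\dot\mu_{K,V}|\le\lambda\mu_K/2$ for all these pairs. Then
$$\nu_{K,V}=\mu_K+\lambda^{-1}\dot\mu_{K,V}\tag{3.1}$$
is a strictly positive probability measure, and $\nu_{K,V}\le2\mu_K$.

**Lemma 3.2.** *There is a unique monotone coupling $\pi$ of $\mu_K$ and $\nu_{K,V}$ of maximal entropy. Its transition probabilities $T_{K,V}(\xi,\xi')=\pi(\xi,\xi')/\mu_K(\xi)$, for $\xi\subset\xi'\subset F$, are bounded below by a positive constant and are Lipschitz in $K$. The constants depend only on $m$ and $\kappa$.*

*Proof.* Let $\mathcal U$ be increasing, nonempty, and different from $2^F$. The number $\dot\mu_{K,V}(\mathcal U)$ is linear in $V$, and it is nonnegative for every $V\ge0$ by Theorem 2.1. Since $V\ge\kappa(I-K)$,
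$$\dot\mu_{K,V}(\mathcal U)\ge\kappa\,\dot\mu_{K,I-K}(\mathcal U)=\kappa\sum_{\xi\notin\mathcal U}\mu_K(\xi)\,\#\{e:\xi\cup\{e\}\in\mathcal U\}>0.$$
So the pair $(\mu_K,\nu_{K,V})$ is positive and satisfies all nontrivial Strassen inequalities strictly. Within the affine space of pairs of vectors of total mass one, it is therefore an interior point of the polytope of pairs admitting a monotone coupling.

This polytope is the image of the probability simplex on $\{(\xi,\xi'):\xi\subset\xi'\}$ under the marginal map. A linear map takes the relative interior of a simplex onto that of its image, so some monotone coupling charges every such pair $(\xi,\xi')$.

Entropy is strictly concave and has infinite inward slope at the boundary. Its maximizer is thus unique and strictly positive. The Hessian is negative definite there, so the maximizer depends smoothly on the marginals by the implicit function theorem. Compactness gives the uniform constants. ∎

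Given a linear order on $F$, list the supersets $\xi'$ of $\xi$ lexicographically, and divide $[0,1)$ into consecutive intervals of lengths $T_{K,V}(\xi,\xi')$. A uniform *mark* $u\in[0,1)$ then selects a move. The interval lengths are bounded below, and their endpoints are Lipschitz in $K$. Hence there is $C=C(m,\kappa)$ such that, for the same $\xi$ and $V$,
$$\mathbb P(u\text{ does not select }\xi'\text{ under }K'\mid u\text{ selects }\xi'\text{ under }K)\le C\|K-K'\|.\tag{3.2}$$

### 3.2. Finitely Many Blocks

From each label $\omega_j$ we extract two independent objects. One is a uniform variable, and these variables order $E$ linearly. The other is a Poisson process of rate $\lambda$ on $[0,1]$ with independent uniform marks. A point $t$ of this process is called a *ring* $(t,j)$.

For finite $J\subset E$, put $Q_t^J=Q+t\sum_{j\in J}V_j$, and define a process $\eta_t=\eta_t^J$ starting at $\eta_0=B$. At a ring $(t,j)$ with $j\in J$, the mark selects a move of $\eta_{t-}\cap F_j$ according to $T_{K,V_j}$, where $K=K_{F_j}(Q_t^J,\eta_{t-})$.

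Let $T_{j,t}$ be the Markov operator of this update, and let $R_{s,t}$ be the transition operator of the process from time $s$ to time $t$. Neither depends on the order of $E$. Write $\mu_t$ for the determinantal measure of $Q_t^J$.

**Lemma 3.3.** *We have $\mu_tT_{j,t}\le2\mu_t$ and $\mu_sR_{s,t}=\mu_t$. In particular, $\eta_t$ has law $\mu_t$.*

*Proof.* The update preserves the configuration outside $F_j$, and replaces the conditional law $\mu_K$ on $F_j$ with $\nu_{K,V_j}$. This proves the first claim.

For the second, condition on the configuration outside the finite set $U=\bigcup_{j\in J}F_j$. It never changes, and its law under $\mu_t$ does not depend on $t$. By (2.3), the conditional law $\tilde\mu_t$ on $U$ has kernel $K_U(Q,\eta)+t\sum_{j\in J}V_j$. By (2.2), conditioning this kernel further to $F_j$ gives $K_{F_j}(Q_t^J,\eta)$.

It follows from (2.3) and (3.1) that the derivative of $\tilde\mu_t$ with respect to its kernel, in the direction $V_j$, is $\lambda(\tilde\mu_tT_{j,t}-\tilde\mu_t)$. The chain rule gives
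$$\frac{d}{dt}\tilde\mu_t=\lambda\sum_{j\in J}(\tilde\mu_tT_{j,t}-\tilde\mu_t).$$
This is the forward equation of the process on the finite state space $2^U$, and its solution is determined by its initial value. ∎

We measure the influence of block $i$ on block $j$ by the squared Hilbert–Schmidt norm
$$a_{ji}(t,\eta)=\|P_{F_i}G(Q_t^J,\eta)P_{F_j}\|_{HS}^2.$$
The first property of a block system gives
$$\sum_{i\in E}a_{ji}(t,\eta)\le m\|G(Q_t^J,\eta)P_{F_j}\|_{HS}^2\le b:=m^2/\kappa^2.\tag{3.3}$$

These sums have uniformly small tails. Indeed, the operator $Q+\sum_jx_jV_j-P_{E\setminus\eta}$ is strongly continuous in $(x,\eta)$ on the compact space $[0,1]^E\times2^E$, and its inverse is uniformly bounded. Each column of the inverse therefore ranges over a compact subset of $\ell^2(E)$. Consequently, for every $j$ and $\varepsilon>0$ there is a finite set $A$ such that
$$\sum_{i\notin A}a_{ji}(t,\eta)\le\varepsilon\qquad\text{for all }J,t,\eta.\tag{3.4}$$

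Define the total weight of the chains of $n$ earlier rings by $W_0(t,j)=1$ and
$$W_n(t,j)=\sum_{\substack{\text{rings }(s,i)\\ s<t,\ i\in J}}a_{ji}(t,\eta_{t-})\,W_{n-1}(s,i).$$
The coefficients depend on the earlier rings, and could favor blocks that have just rung. The next lemma shows that the weights nevertheless decay factorially.

**Lemma 3.4.** *For fixed $t,j$ and every measurable $\varphi\ge0$,*
$$\mathbb E\big[W_n(t,j)\varphi(\eta_t)\big]\le\frac{(2\lambda bt)^n}{n!}\int\varphi\,d\mu_t.$$

*Proof.* The case $n=0$ is Lemma 3.3. For $n\ge1$, put $\varphi_i=a_{ji}(t,\cdot)\varphi$, and note that $\eta_{t-}=\eta_t$ almost surely.

The Mecke formula [9] expresses an expected sum over Poisson points as the integral, against the intensity, of the expected summand with one point inserted. Inserting a ring $(s,i)$ does not change $W_{n-1}(s,i)$, which depends only on the history before $s$. By the Markov property, the left-hand side equals
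$$\lambda\sum_{i\in J}\int_0^t\mathbb E\big[W_{n-1}(s,i)\,(T_{i,s}R_{s,t}\varphi_i)(\eta_s)\big]\,ds.$$
By induction and Lemma 3.3, the expectation is at most
$$\frac{(2\lambda bs)^{n-1}}{(n-1)!}\int T_{i,s}R_{s,t}\varphi_i\,d\mu_s\le2\,\frac{(2\lambda bs)^{n-1}}{(n-1)!}\int\varphi_i\,d\mu_t.$$
Sum over $i$ using (3.3), and integrate over $s$. ∎

### 3.3. All Blocks

*Proof of Theorem 3.1.* We show that $\eta_1^J$ converges in probability, at each point, as $J$ increases to $E$.

Fix $e\in E$, $n\ge1$, and $\varepsilon>0$. Put $A_0=\{j:e\in F_j\}$. Choose finite sets $A_0\subset A_1\subset\dots\subset A_n$ such that (3.4) holds with $A=A_{r+1}$ for every $j\in A_r$. Let $J,J'$ be any finite sets containing $A_n$, and run both processes with the same $B$ and $\omega$. The quantities $a_{ji}$ and $W_r$ below refer to the process $\eta^J$.

Call a ring $(t,j)$ with $j\in A_n$ *bad* if the two processes differ on $F_j$ immediately after it. Let $\Sigma$ be the $\sigma$-field generated by the order of $E$, all ring times, and the whole path of $\eta^J$. Write $p(t,j)$ for the conditional probability, given $\Sigma$, that the ring $(t,j)$ is bad.

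Specifying the path of $\eta^J$ confines each of its marks to one interval and imposes no other restriction. Thus the marks are independent given $\Sigma$, and the mark of a ring with index in $J$ is uniform on the interval of the move made by $\eta^J$.

Consider a ring $(t,j)$ with $j\in A_r$ and $r<n$. Let $D$ be the union of the blocks $F_i$ such that either $i\notin A_{r+1}$, or $i\in A_{r+1}$ and $i$ has a bad ring before $t$. The difference $Q_t^J-Q_t^{J'}$ is supported on $D$. Every point where $\eta^J_{t-}$ and $\eta^{J'}_{t-}$ differ also lies in $D$, as one sees from the last earlier ring with index in $J\cup J'$ whose block contains that point.

Now condition on $\Sigma$ and on all earlier marks. This determines $D$ and $\eta_{t-}^{J'}$. By Lemma 2.3 and (3.2), the ring is bad with conditional probability at most
$$L\,\|P_DG(Q_t^J,\eta_{t-}^J)P_{F_j}\|^2,\qquad L=\max\{1,6C/\kappa\}.$$
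Bounding this norm by the Hilbert–Schmidt norm and averaging over the earlier marks, we obtain
$$p(t,j)\le L\varepsilon+L\sum_{\substack{\text{rings }(s,i)\\ s<t,\ i\in A_{r+1}}}a_{ji}(t,\eta^J_{t-})\,p(s,i).$$
For $j\in A_0$, iterate this inequality $n$ times and use $p\le1$ at the last step:
$$p(t,j)\le L\varepsilon\sum_{r=0}^{n-1}L^rW_r(t,j)+L^nW_n(t,j).$$

If the final configurations differ at $e$, some ring with index in $A_0$ is bad. With $\gamma=2\lambda bL$, the Mecke formula and Lemma 3.4 give
$$\mathbb P\big(e\in\eta_1^J\triangle\eta_1^{J'}\big)\le\lambda m\Big(L\varepsilon\exp(\gamma)+\frac{\gamma^n}{n!}\Big).$$
The right-hand side can be made arbitrarily small. Hence $\eta_1^J$ converges in probability to a set $\Phi(B,\omega)$, which almost surely does not depend on how the sets $J$ exhaust $E$. It contains $B$, and it has the required law by Lemma 3.3.

Finally, the maximal entropy rule depends only on the two measures being coupled. So $g\in\Gamma$ carries the process with index set $J$ and data $(B,\omega)$ to the process with index set $gJ$ and data $(gB,g\omega)$. The two sets of data have the same law, and $gJ$ exhausts $E$ when $J$ does. This proves equivariance. ∎

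## 4. Invariant Couplings and Majorization for Angles

We first remove the block structure and the regularity assumption.

**Theorem 4.1.** *If $Q\le Q'$ are kernels in $\mathcal M$, then $\mu_Q$ and $\mu_{Q'}$ have an invariant monotone coupling.*

*Proof.* The operator
$$\begin{bmatrix}\sqrt Q&0\\ \sqrt{Q'-Q}&0\end{bmatrix}$$
is a contraction. Let $C_n,S_n\in\mathcal A$ form the first block columns of its approximations from Lemma 2.4. Then $C_n^*C_n+S_n^*S_n\le I$, and entrywise $C_n^*C_n\to Q$ and $S_n^*S_n\to Q'-Q$.

Fix $n\ge4$ and put $\varepsilon=1/n$, $v_j=S_n^*\delta_j$, and $F_j=\{j\}\cup\operatorname{supp}v_j$. Since $S_n$ is sparse, the sets $F_j$ satisfy the first property of a block system for some $m$. Define
$$Q_n=\varepsilon I+(1-3\varepsilon)C_n^*C_n,\qquad V_j=(1-3\varepsilon)v_jv_j^*+\frac{\varepsilon}{m}P_{F_j}.$$
We have $\sum_jv_jv_j^*=S_n^*S_n$ and $\sum_jP_{F_j}\le mI$. Therefore $Q_n'=Q_n+\sum_jV_j\le(1-\varepsilon)I$, and we obtain a block system for $Q_n$ with $\kappa=\varepsilon/m$.

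Theorem 3.1 gives an invariant monotone coupling of $\mu_{Q_n}$ and $\mu_{Q_n'}$. Since $Q_n\to Q$ and $Q_n'\to Q'$ entrywise, any weak limit point is the required coupling. ∎

The main result follows by joining two arbitrary kernels with a path that alternately goes up and down in small steps.

**Theorem 4.2.** *Let $E$ be countable, let $\Gamma$ be any group of coordinate symmetries, and let $Q,Q'$ be kernels commuting with $\Gamma$. There is an invariant coupling $(B,B')$ of $\mu_Q$ and $\mu_{Q'}$ satisfying (1.4) for every $e\in E$. In particular,*
$$\mathbb P(e\in B\triangle B')\le|Q-Q'|_{ee},$$
*where $|\cdot|$ is the operator absolute value.*

*Proof.* First suppose that both kernels are $\kappa$-regular. Write $\Delta=Q'-Q=\Delta_+-\Delta_-$. The positive and negative parts belong to $\mathcal M$. Take an integer $n\ge1/\kappa$ and put $Q_i=Q+(i/n)\Delta$. For $0\le i<n$, all three operators in
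$$Q_i\ \le\ Q_i+\Delta_+/n\ \ge\ Q_{i+1}$$
are kernels. Glue the $2n$ couplings supplied by Theorem 4.1.

In a monotone coupling, the probability of a change at $e$ is the difference of the diagonal entries of the kernels. So each upward step adds $e$ with probability $(\Delta_+)_{ee}/n$, and each downward step removes it with probability $(\Delta_-)_{ee}/n$. A union bound gives (1.4).

In general, apply this to $\kappa I+(1-2\kappa)Q$ and $\kappa I+(1-2\kappa)Q'$, and take a weak limit as $\kappa\to0$. ∎

**Remark 4.1.** Let a countable group act on itself by left translations, and let $o$ be its identity. The distance $\bar d$ between two invariant measures is the minimum of $\mathbb P(o\in B\triangle B')$ over their invariant couplings. For kernels commuting with the translations, Theorem 4.2 gives
$$\bar d(\mu_Q,\mu_{Q'})\le\tau(|Q-Q'|),\qquad\text{where }\tau(T)=T_{oo}.$$
This is the bound proposed in [12]. Equality holds whenever $Q\le Q'$.

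**Corollary 4.3.** *If $E$ is finite and $\dim\mathcal X=\dim\mathcal Y$, there is a coupling satisfying (1.3).*

*Proof.* On the principal plane of an angle $\theta_i>0$, the operator $P_{\mathcal X}-P_{\mathcal Y}$ has eigenvalues $\pm\sin\theta_i$. It vanishes on the orthogonal complement of these planes. Thus the nonzero eigenvalues of its positive part are the nonzero sines. Apply Theorem 4.2 and Schur's theorem that the diagonal of a Hermitian matrix is majorized by its eigenvalues. ∎

**Remark 4.2.** The bound is sharp for every vector of angles. Put $\alpha_i=\pi/4-\theta_i/2$, and let $\mathcal X$ and $\mathcal Y$ be spanned by
$$x_i=\cos\alpha_i\,\delta_{2i-1}+\sin\alpha_i\,\delta_{2i},\qquad y_i=\sin\alpha_i\,\delta_{2i-1}+\cos\alpha_i\,\delta_{2i}.$$
Their principal angles are the $\theta_i$. In every coupling, $\mathbb P(2i-1\in B_{\mathcal X}\setminus B_{\mathcal Y})\ge\cos2\alpha_i=\sin\theta_i$.

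The sines also control the distribution of the number of exchanged points, under a coupling that may differ from the one above. The proof uses exterior algebra as in [10]. A related construction of couplings from unitary operators appears in [1].

**Theorem 4.4.** *Let $E$ be finite, and let $\mathcal X,\mathcal Y$ have dimension $k$ and principal angles $\theta_1\ge\dots\ge\theta_k$. There is a coupling for which $N=|B_{\mathcal X}\setminus B_{\mathcal Y}|$ satisfies*
$$\sum_{r=l+1}^k\mathbb P(N\ge r)\le\sum_{r=l+1}^k\sin\theta_r,\qquad l=0,\dots,k-1.$$

*Proof.* Suppose first that $\mathcal X=\mathcal W\oplus\operatorname{span}\{x\}$ and $\mathcal Y=\mathcal W\oplus\operatorname{span}\{x\cos\theta+z\sin\theta\}$, where $x,z$ are orthonormal and orthogonal to $\mathcal W$. We claim that some coupling has $N\le1$ and $\mathbb EN\le\sin\theta$.

By linear programming duality, it suffices to prove $\mathbb Ef(B_{\mathcal X})-\mathbb Eh(B_{\mathcal Y})\le\sin\theta$ for all functions $f,h$ on $k$-sets such that
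$$f(B)-h(B')\le|B\setminus B'|\quad\text{whenever }|B\setminus B'|\le1.$$
Adding a constant, passing to $\lfloor f+u\rfloor$ and $\lfloor h+u\rfloor$, and averaging over $u\in[0,1)$, we may assume that $f,h$ take nonnegative integer values.

The exterior algebra of $\mathbb C^E$ has an orthonormal basis $\delta_B$, $B\subset E$. The wedge product $\psi_{\mathcal X}$ of an orthonormal basis of $\mathcal X$ satisfies $\mathbb P(B_{\mathcal X}=B)=|(\psi_{\mathcal X},\delta_B)|^2$. Let $c(v)$ be exterior multiplication by $v$ plus its adjoint, and put $\Omega=c(z)c(x)$. Then $\Omega^*=-\Omega$ and $\Omega^2=-I$, and we may take $\psi_{\mathcal Y}=(I\cos\theta+\Omega\sin\theta)\psi_{\mathcal X}$. The angle between these two unit vectors is $\theta$.

For $r\ge1$, put
$$\mathcal F_r=\operatorname{span}\{\delta_B:|B|=k,\ f(B)\ge r\},\qquad \mathcal N_r=\mathcal F_r+\Omega\mathcal F_r,\qquad \mathcal E_r=\mathcal F_r+\mathcal N_{r+1}.$$
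For $|B|=k$, the degree $k$ part of $\Omega\delta_B$ involves only sets $B'$ with $|B\setminus B'|\le1$. So the degree $k$ part of a vector in $\mathcal E_r$ is supported on $\{h\ge r\}$. Therefore
$$\mathbb Ef(B_{\mathcal X})-\mathbb Eh(B_{\mathcal Y})\le\sum_{r\ge1}\big(\|P_{\mathcal E_r}\psi_{\mathcal X}\|^2-\|P_{\mathcal E_r}\psi_{\mathcal Y}\|^2\big).$$
Each $\mathcal N_r$ reduces $\Omega$, so the projections of the two vectors onto it have equal norms. We may thus replace $\mathcal E_r$ with $\mathcal E_r\ominus\mathcal N_{r+1}$. These spaces are mutually orthogonal, since $\mathcal N_{r+1}\subset\mathcal E_r\subset\mathcal N_r$. Applying (1.1) to the projector onto their sum proves the claim.

In general, replace the principal vectors of $\mathcal X$ with those of $\mathcal Y$ one at a time, and glue the couplings. Then $N\le\sum_rN_r$ with $N_r\in\{0,1\}$ and $\mathbb EN_r\le\sin\theta_r$. Take expectations in $(N-l)_+\le\sum_{r>l}N_r$. ∎

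## 5. Application to Independent Labels and Spanning Forests

### 5.1. Factors of Independent Labels

A law on $2^E$ is a *factor of independent labels* if it is the law of $\Psi(\omega)$ for a measurable map $\Psi$ such that $\Psi(g\omega)=g\Psi(\omega)$ almost surely for each $g\in\Gamma$.

**Theorem 5.1.** *For every kernel $Q\in\mathcal M$, the measure $\mu_Q$ is a factor of independent labels.*

*Proof.* Apply Lemma 2.4 to $2Q-I$, and multiply the approximations by numbers increasing strictly to one. This gives regular kernels $Q_n\in\mathcal A$ converging strongly to $Q$. Put $Q_0=I/2$. After passing to a subsequence, we may assume that for each $e$ the bound $\|(Q_{n+1}-Q_n)\delta_e\|\le2^{-n}$ holds for all large $n$.

Fix $n$. Put $\Delta=Q_{n+1}-Q_n$, $r=2^{-n}$, and $F_j=\{j\}\cup\operatorname{supp}\Delta\delta_j$, and let $m$ bound the sizes and overlaps of these sets. Define
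$$v_j^\pm=(rI\pm\Delta)\delta_j,\qquad V_j^\pm=\frac{v_j^\pm(v_j^\pm)^*}{4r}+\frac rmP_{F_j},\qquad V^\pm=\sum_jV_j^\pm.$$
Then $V^+-V^-=\Delta$, and
$$(V^++V^-)_{ee}\le\frac r2+\frac{\|\Delta\delta_e\|^2}{2r}+2r.\tag{5.1}$$

Pass from $Q_n$ to $Q_{n+1}$ by alternately adding $V^+/q$ and subtracting $V^-/q$, each $q$ times. For large $q$ all intermediate kernels are regular. Theorem 3.1 realizes each upward step equivariantly, using fresh labels. Applied to the complements of the samples, it realizes each downward step.

Split each label into countably many independent ones, and start with a set $B_0$ given by fair coin tosses. We obtain equivariant functions $B_n$ of the labels, with laws $\mu_{Q_n}$. By (5.1), $\mathbb P(e\in B_n\triangle B_{n+1})\le3\cdot2^{-n}$ for all large $n$. By the Borel–Cantelli lemma, $B_n$ converges almost surely at every point. The limit is equivariant and has law $\mu_Q$. ∎

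### 5.2. Wired and Free Spanning Forests

Let $E$ be the edge set of a connected locally finite graph, with an arbitrary orientation. If the graph is finite, the range of its edge Laplacian is the cut space, whose determinantal sample is the uniform spanning tree.

An infinite graph has two analogs of the cut space. Let $\mathcal X$ be the closed span of the rows of the vertex–edge incidence matrix, and let $\mathcal Y$ be the orthogonal complement of the signed indicators of the finite cycles. Then $\mathcal X\subset\mathcal Y$. By the transfer current theorem [2, 10], $B_{\mathcal X}$ is the wired uniform spanning forest and $B_{\mathcal Y}$ is the free one.

**Corollary 5.2.** *On every infinite connected locally finite graph, the wired and free uniform spanning forests have a coupling, invariant under all automorphisms, in which the wired forest is contained in the free forest. Each of the two forests is a factor of independent labels on the edges.*

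*Proof.* Automorphisms act on $\ell^2(E)$ by signed permutations that preserve $\mathcal X$ and $\mathcal Y$. Apply Theorem 4.1 to $P_{\mathcal X}\le P_{\mathcal Y}$, and Theorem 5.1 to each projector. ∎

## Conclusions

The sines of the principal angles bound the change in a determinantal sample in the same majorization sense in which they bound the change in Ritz values. The bound holds at each coordinate, extends to infinite dimensions, and is compatible with every group of coordinate symmetries commuting with the two operators.

The couplings in Theorems 4.1 and 4.2 are obtained as weak limits. We do not show that they can be chosen as joint factors of independent labels, or that they can be sampled efficiently when $E$ is finite.
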